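\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wc}{\overline{\mathcal{W}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of Energy Conservation in Fibers with Distributed Brick-Walls Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garc\'ia, Ghozlan, and Kramer showed that a bounded, finite-energy signal in the nonlinear Schr\"odinger fiber channel becomes band-limited, and loses no in-band energy to the filters, when the out-of-band attenuation tends to infinity. A short proof of this theorem is given under the same assumption, namely an amplitude bound that does not depend on that attenuation. The launch energy limits what the stopband can absorb, and one application of the Cauchy--Schwarz inequality then shows that the energy exchanged between passband and stopband tends to zero. No nonlinear differential inequality, comparison theorem, or split-step approximation is needed. For nonzero dispersion, the proof is combined with Strichartz's inequality to remove the amplitude bound.
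\end{abstract}

\begin{IEEEkeywords}
Nonlinear Schr\"odinger equation, Distributed filtering, Energy conservation, Strong damping
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The Kerr term of the Nonlinear Schr\"odinger Equation (NLSE) moves energy to new frequencies, where band-pass filters remove it. Garc\'ia, Ghozlan, and Kramer~\cite[Thm.~2]{ggk} found that this loss disappears when the filtering is distributed along the fiber. They model the filter by an out-of-band attenuation $\alpha_1\to\infty$. In the limit, a bounded signal of finite energy is confined to the passband, and its energy decays at the in-band rate only. In this work, we give a simpler proof of their theorem.

The only earlier proofs that we know of are the two in~\cite{ggk}. The first follows the total energy, whose loss rate contains the out-of-band energy multiplied by $\alpha_1$. It therefore needs the out-of-band energy to be $o(1/\alpha_1)$ at each positive distance. This is obtained by deriving a nonlinear differential inequality, invoking a comparison theorem, and solving the comparison equation. The second proof uses a split-step approximation and takes the band limitation as known.

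We keep the energy balances of~\cite{ggk}, but follow the \emph{in-band} energy, whose balance does not contain $\alpha_1$. It then suffices that the out-of-band energy is small on average over the fiber, and this holds because the stopband cannot absorb more energy than was launched. Both claims of the theorem follow from the resulting bound on the energy exchanged between the bands.

Using dissipation to bound a strongly damped component in mean square is a standard step in penalization methods for fluids; see~\cite{abf}. The phenomenon itself is a relative of the quantum Zeno effect~\cite{ms} and of the passage from hyperviscous to truncated conservative flow~\cite{frisch}. Strong damping limits for linear semigroups are proved by contour integration in~\cite{glueck} and by perturbation series in~\cite{salzmann}. Our proof uses none of these results. As in~\cite{ggk}, the model is noiseless and energy is measured over the whole time axis. We do not revisit the results of~\cite{ggk} on channel placement.

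Section~\ref{sec:model} sets up the model, and Section~\ref{sec:conservation} contains the complete proof. Section~\ref{sec:extensions} gives two extensions on which that proof does not depend. Section~\ref{sec:conclusion} closes with an open problem.

\section{System Model}\label{sec:model}

Let $q(z,t)$ be the complex envelope at time $t\in\mathbb{R}$ and distance $z\in[0,Z]$, where the fiber length $Z<\infty$ is arbitrary. We write the Kerr term as
\begin{equation}
f(z,t)\triangleq j\gamma|q(z,t)|^2q(z,t).
\end{equation}
Let $Q(z,\omega)=\int q(z,t)e^{-j\omega t}\dd t$, and let $F$ be the corresponding transform of $f$. The NLSE with frequency-dependent attenuation is~\cite[Eq.~(2)]{ggk}
\begin{equation}
\frac{\partial Q}{\partial z}=\left(-\frac{\alpha(\omega)}{2}+j\frac{\beta_2}{2}\omega^2\right)Q+F
\label{eq:nlse}
\end{equation}
where the dispersion coefficient $\beta_2$ and the nonlinear coefficient $\gamma$ are real.

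The passband $\W$ is a finite union of intervals in~\cite{ggk}, and may be any measurable set here. Its complement $\Wc$ is the stopband. The attenuation profile is
\begin{equation}
\alpha(\omega)=\begin{cases}\alpha_0,&\omega\in\W\\ \alpha_1,&\omega\in\Wc\end{cases}
\label{eq:alpha}
\end{equation}
with $0\le\alpha_0<\infty$ and $\alpha_1>0$. The part of $q$ with spectrum in a set $\mathcal{S}$ is denoted by $q_{\mathcal{S}}$, and its energy by
\begin{equation}
E_{\mathcal{S}}(z)\triangleq\frac{1}{2\pi}\int_{\mathcal{S}}|Q(z,\omega)|^2\dd\omega.
\end{equation}
The total energy is $E=E_{\W}+E_{\Wc}$. We write $\|\cdot\|_p$ for the $L^p$ norm in both variables on the strip $[0,Z]\times\mathbb{R}$.

To avoid smoothness assumptions, we read~\eqref{eq:nlse} in its usual integral form. Let $G(z,\omega)=e^{(-\alpha(\omega)+j\beta_2\omega^2)z/2}$.

\begin{definition}\label{def:prop}
A signal $q$ \emph{propagates} on $[0,Z]$ if $E(z)$ is bounded, $\|f\|_2<\infty$, and
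\begin{equation}
Q(z,\omega)=G(z,\omega)Q(0,\omega)+\int_0^z G(z-s,\omega)F(s,\omega)\dd s
\label{eq:integral}
\end{equation}
holds in $L^2$ for every $0<z\le Z$.
\end{definition}

If $q$ is bounded, the condition on $f$ follows from the one on $E$. For finite $\alpha_1$ and almost every $\omega$, the right-hand side of~\eqref{eq:integral} is absolutely continuous in $z$ and solves~\eqref{eq:nlse}. We use this version of $Q$, and equations with $z$-derivatives hold almost everywhere.

The \emph{brick-walls} profile has infinite attenuation in $\Wc$. The proof in~\cite{ggk} interprets this as the limit $\alpha_1\to\infty$, with the amplitude bound held fixed. One can also put $\alpha_1=\infty$ directly in~\eqref{eq:integral}, so that $G(z,\omega)=0$ for $z>0$ and $\omega\in\Wc$. We treat both readings.

\section{Energy Conservation}\label{sec:conservation}

\subsection{The Frequency-Domain Statement}

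\begin{theorem}[{\cite[Thm.~2]{ggk}}]\label{th:main}
Fix a launch signal $q(0,\cdot)\in L^2$. For every sufficiently large finite $\alpha_1$, let $q$ propagate from it on $[0,Z]$ with $|q|\le q_{\max}$, where $q_{\max}$ does not depend on $\alpha_1$. Then, for $0<z\le Z$, we have
\begin{equation}
\lim_{\alpha_1\to\infty}E_{\Wc}(z)=0,\quad
\lim_{\alpha_1\to\infty}E(z)=E_{\W}(0)e^{-\alpha_0z}.
\label{eq:main}
\end{equation}
The same equalities hold without the limits for every bounded signal that propagates with $\alpha_1=\infty$.
\end{theorem}

\begin{proof}
Let $\alpha_1<\infty$. The dispersion term in~\eqref{eq:nlse} changes only the phase of $Q$, so
\begin{equation}
\frac{\partial}{\partial z}|Q|^2=-\alpha(\omega)|Q|^2+2\Re\{FQ^*\}.
\end{equation}
The right-hand side is integrable on the strip, so by Fubini's theorem we may integrate over $\W$ and over $\Wc$. The two Kerr contributions sum to zero, because $\int FQ^*\dd\omega=2\pi j\gamma\int|q|^4\dd t$ is imaginary. Hence
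\begin{equation}
\frac{\mathrm{d}E_{\W}}{\mathrm{d}z}=-\alpha_0E_{\W}-\Phi,\quad
\frac{\mathrm{d}E_{\Wc}}{\mathrm{d}z}=-\alpha_1E_{\Wc}+\Phi
\label{eq:balance}
\end{equation}
where $\Phi(z)\triangleq\frac1\pi\Re\int_{\Wc}FQ^*\dd\omega$ is the energy flow into the stopband. Adding the two equations and integrating gives
\begin{equation}
E(z)+\alpha_1\int_0^zE_{\Wc}(s)\dd s\le E(0).
\label{eq:budget}
\end{equation}
The Cauchy--Schwarz inequality on $[0,Z]\times\Wc$ and~\eqref{eq:budget} give
\begin{equation}
\int_0^Z|\Phi|\dd s\le2\|f\|_2\sqrt{\int_0^ZE_{\Wc}\dd s}\le2\|f\|_2\sqrt{\frac{E(0)}{\alpha_1}}.
\label{eq:flow}
\end{equation}
This tends to zero, since $E(z)\le E(0)$ implies $\|f\|_2\le|\gamma|q_{\max}^2\sqrt{ZE(0)}$. Now solve the linear equations~\eqref{eq:balance}:
\begin{align}
E_{\W}(z)&=E_{\W}(0)e^{-\alpha_0z}-\int_0^ze^{-\alpha_0(z-s)}\Phi(s)\dd s\label{eq:in}\\
E_{\Wc}(z)&=E_{\Wc}(0)e^{-\alpha_1z}+\int_0^ze^{-\alpha_1(z-s)}\Phi(s)\dd s.\label{eq:out}
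\end{align}
Both integrals tend to zero by~\eqref{eq:flow}, which proves~\eqref{eq:main}.

If $\alpha_1=\infty$, then~\eqref{eq:integral} gives $Q=0$ on $\Wc$ for $z>0$. The in-band balance is derived as before, and~\eqref{eq:in} holds with $\Phi=0$.
\end{proof}

\begin{remark}
The proof in~\cite{ggk} ends by inserting the pointwise limit $\alpha_1E_{\Wc}(z)\to0$ into the equation for $\mathrm{d}E/\mathrm{d}z$. That step needs care near $z=0$, because the second equation in~\eqref{eq:balance} shows that $\alpha_1\int_0^zE_{\Wc}\dd s$ tends to $E_{\Wc}(0)$, which need not be zero. This initial loss is the reason why~\eqref{eq:main} contains $E_{\W}(0)$ rather than $E(0)$. In~\eqref{eq:in}, the correct constant is simply the initial value.
\end{remark}

\begin{remark}
The integrals in~\eqref{eq:in} and~\eqref{eq:out} have magnitude at most $2|\gamma|q_{\max}^2E(0)\sqrt{Z/\alpha_1}$. For the out-of-band energy at a fixed $z>0$, the intermediate bound~\cite[Eq.~(24)]{ggk} has the better order $\alpha_1^{-2}$. The theorem does not need this rate. If desired, it follows by taking norms over $\Wc$ in~\eqref{eq:integral}:
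\begin{equation*}
\sqrt{E_{\Wc}(z)}\le e^{-\alpha_1z/2}\sqrt{E_{\Wc}(0)}+\frac{2|\gamma|q_{\max}^2\sqrt{E(0)}}{\alpha_1}.
\end{equation*}
\end{remark}

\subsection{The Time-Domain Statement}

Suppose that $\W$ has finite measure, and let $h(t)$ be the impulse response of the ideal filter with passband $\W$. Then $h*q=q_{\W}$, and Plancherel's formula gives
\begin{equation}
\int_{-\infty}^{\infty}|h(t)*q(z,t)|^2\dd t=E_{\W}(z).
\end{equation}
Under the assumptions of Theorem~\ref{th:main}, this equals $E_{\W}(0)e^{-\alpha_0z}$ for the brick-walls profile, in either reading. We thus obtain~\cite[Thm.~3]{ggk} without a split-step argument.

\section{Two Extensions}\label{sec:extensions}

Both extensions use the elementary inequality
\begin{equation}
\bigl||a|^2a-|b|^2b\bigr|\le\left(|a|^2+|a||b|+|b|^2\right)|a-b|
\label{eq:cubic}
\end{equation}
for complex $a$ and $b$.

\subsection{Convergence of the Waveforms}

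Theorem~\ref{th:main} concerns energies. The bound~\eqref{eq:budget} also shows that the signals themselves converge, which connects the two readings of the brick-walls profile.

\begin{lemma}
Consider the signals with finite $\alpha_1$ in Theorem~\ref{th:main}. As $\alpha_1\to\infty$, they converge in $L^2$ at every $z\in[0,Z]$ to a bounded signal that propagates with $\alpha_1=\infty$.
\end{lemma}

\begin{proof}
Let $q$ and $\tilde q$ correspond to $\alpha_1\le\tilde\alpha_1$, and let $d(z)$ be the $L^2$ distance between $q_{\W}(z,\cdot)$ and $\tilde q_{\W}(z,\cdot)$. By~\eqref{eq:cubic}, the map $q\mapsto f$ has Lipschitz constant $L=3|\gamma|q_{\max}^2$ on signals bounded by $q_{\max}$. On $\W$, the factor $G$ does not depend on $\alpha_1$, and $|G|\le1$. Thus~\eqref{eq:integral}, the Cauchy--Schwarz inequality, and~\eqref{eq:budget} give
\begin{align}
d(z)&\le L\int_0^z\left(d+E_{\Wc}^{1/2}+\tilde E_{\Wc}^{1/2}\right)\dd s\nonumber\\
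&\le L\int_0^zd(s)\dd s+2L\sqrt{ZE(0)/\alpha_1}.
\end{align}
Gr\"onwall's inequality yields $d(z)\le2Le^{LZ}\sqrt{ZE(0)/\alpha_1}$, so the in-band parts converge in $L^2$, uniformly in $z$. The out-of-band parts tend to zero for $z>0$ by Theorem~\ref{th:main}. An $L^2$ limit inherits the bounds on amplitude and energy. The Lipschitz bound and dominated convergence then let us pass to the limit in~\eqref{eq:integral} on $\W$. On $\Wc$, both sides of~\eqref{eq:integral} vanish for the limit signal when $\alpha_1=\infty$.
\end{proof}

\subsection{Signals without an Amplitude Bound}

The proof of Theorem~\ref{th:main} uses $q_{\max}$ only to bound $\|f\|_2=|\gamma|\|q\|_6^3$ independently of $\alpha_1$. We now show that dispersion provides such a bound.

Let $\hat U(z)$ multiply the spectrum by $e^{j\beta_2\omega^2z/2}$. Strichartz's inequality~\cite{strichartz} states that, for $\beta_2\ne0$, there is a constant $C_0$ depending only on $\beta_2$ such that
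\begin{equation}
\|\hat U(\cdot)g\|_{L^6(\mathbb{R}^2)}\le C_0\|g\|_{L^2(\mathbb{R})}\quad\text{for all }g\in L^2(\mathbb{R}).
\label{eq:strichartz}
\end{equation}
The next lemma is the standard construction of $L^2$ solutions, which goes back to Tsutsumi~\cite{tsutsumi}. We only need to check that the attenuation does not enter the constants.

\begin{lemma}\label{lem:l6}
Let $\beta_2\ne0$ and $0<\alpha_1\le\infty$. From every launch signal in $L^2$, exactly one signal with $\|q\|_6<\infty$ propagates on $[0,Z]$. Its norm $\|q\|_6$ has a bound that depends only on $\beta_2$, $\gamma$, $Z$, and $E(0)$.
\end{lemma}

\begin{proof}
For $z>0$, multiplying the spectrum of $g$ by $G(z,\omega)$ produces
\begin{equation}
e^{-\alpha_0z/2}\hat U(z)g_{\W}+e^{-\alpha_1z/2}\hat U(z)g_{\Wc}.
\end{equation}
By~\eqref{eq:strichartz}, the $L^6$ norm of this signal on $z>0$ is at most $C\|g\|_{L^2(\mathbb{R})}$, where $C=2C_0$.

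Set $R=2C\sqrt{E(0)}$. Let $\ell=Z/n$, where $n$ is the least positive integer for which $6C|\gamma|R^2\sqrt\ell\le1$. We first take all norms on $[0,\ell]\times\mathbb{R}$. Let $Tq$ be the signal whose spectrum is the right-hand side of~\eqref{eq:integral}. Minkowski's integral inequality, followed by~\eqref{eq:cubic} and H\"older's inequality, gives
\begin{align}
\|Tq-T\tilde q\|_6&\le C\int_0^\ell\|f(s,\cdot)-\tilde f(s,\cdot)\|_{L^2(\mathbb{R})}\dd s\nonumber\\
&\le3C|\gamma|\sqrt\ell\,\rho^2\|q-\tilde q\|_6
\label{eq:contraction}
\end{align}
whenever $\|q\|_6,\|\tilde q\|_6\le\rho$. For $\rho=R$, the factor is at most $1/2$. Since $\|T0\|_6\le R/2$, the map $T$ is a contraction of the closed ball of radius $R$ into itself.

The fixed point has $\|f\|_2<\infty$, and its energy is bounded by~\eqref{eq:integral}. It therefore propagates in the sense of Definition~\ref{def:prop}. The energy balances in Section~\ref{sec:conservation} did not use $q_{\max}$, so $E(\ell)\le E(0)$. We can thus restart at $z=\ell$ with the same $R$ and $\ell$. After $n$ steps, we have a signal on $[0,Z]$ with $\|q\|_6^6\le nR^6$.

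For uniqueness, let $\rho$ bound the $L^6$ norms of two solutions on $[0,Z]$, and apply~\eqref{eq:contraction} on successive intervals short enough that the factor is less than $1$.
\end{proof}

\begin{theorem}
Let $\beta_2\ne0$, and fix any launch signal in $L^2$. Then the signals of Lemma~\ref{lem:l6} satisfy~\eqref{eq:main} for $0<z\le Z$. For $\alpha_1=\infty$, the equalities hold without the limits.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:l6} bounds $\|f\|_2$ in~\eqref{eq:flow} independently of $\alpha_1$. The rest of the proof of Theorem~\ref{th:main} is unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the energy conservation theorem of~\cite{ggk} from two linear balance equations and one Cauchy--Schwarz estimate. The estimate involves the amplitude only through the integral of $|q|^6$ over distance and time. For nonzero dispersion, this extends the theorem to all launch signals of finite energy. The argument does not control the energy in a finite time window, so the capacity question raised in~\cite{ggk} is left open here.

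\end{document}
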